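# Memory Requirements of Stochastic Traffic Regulators with Sample-Path Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic traffic regulator of Kordi Boroujeny and Mark is designed to keep the fraction of time that the output workload exceeds $\gamma$ below $f(\gamma)$, at all times and for all $\gamma\in[T_1,T]$. It maintains one counter for each of a set of workload thresholds. We ask how many counters are needed by any deterministic regulator that gives this guarantee for every input and passes unchanged all traffic obeying the stricter bound $f/K$. Let $f$ be continuous and $\Lambda=\ln(f(T_1)/f(T))$, and allow arbitrarily short packets. With $m$ threshold counters, the slack $K$ must be at least $e^{\Lambda/m}$. We construct a regulator with $m$ weighted counters that achieves every $K>1+\Lambda/m$. We then prove that little further improvement is possible. If $K<\max\{\Lambda/m,\,1+\Lambda/(8m)\}$, the regulator needs $\Omega(t^{m+1})$ memory states by time $t$, whereas $m$ counters provide $O(t^m)$. For one counter and $f(T_1)\le1/2$, the optimal slack is exactly $1+\Lambda$. For exponential $f$, we obtain a corresponding tradeoff between memory and worst-case shaping delay. The lower bound rests on a Helly-type theorem for read-once branching programs.

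**Index Terms**—Stochastic network calculus, traffic shaper, memory lower bounds, branching programs.

## I. Introduction

A network can promise a delay bound to a flow only if the traffic descriptions used for admission control are enforced. Enforcement is carried out per flow, so the amount of state that it requires matters. The $(\sigma,\rho)$ characterization of Cruz [1] is ideal in this respect: one register enforces it, and conforming traffic is never delayed.

Stochastic burstiness bounds [2]–[4] describe bursty traffic more accurately by replacing the number $\sigma$ with a function $f$ that bounds the tail of the workload. Kordi Boroujeny and Mark [5] proposed the $(\sigma^*,\rho)$ regulator to enforce such a bound as a time average along each sample path. Their regulator uses a grid of $M$ thresholds and takes $O(M)$ counters and $O(M)$ operations per packet. In their experiments, the fit to $f$ improves and the shaping delay falls as $M$ grows. This leaves open whether the counters are a cost of that design or of stochastic regulation itself.

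In this paper, we bound the memory of all deterministic regulators with such a sample-path guarantee. A regulator can save memory by being very conservative, so we also require it to pass unchanged every stream that obeys $f/K$. Let $K_m$ be the infimum of the slacks $K$ attainable with $m$ counters, meaning $O(t^m)$ memory states at time $t$. For continuous $f$, and with no minimum packet length, we show that

$$
\max\Big\{\frac{\Lambda}{m},\;1+\frac{\Lambda}{8m}\Big\}\le K_m\le 1+\frac{\Lambda}{m},
\qquad \Lambda=\ln\frac{f(T_1)}{f(T)},
\tag{1}
$$

where $[T_1,T]$ is the range of enforcement. This determines $K_m$ to within an additive 1 and $K_m-1$ to within a factor of 8. If $f(T_1)\le 1/2$, then $K_1=1+\Lambda$ exactly.

The lower bound allows the memory to be encoded and updated in any way, including nonlinear and time-varying ones. The upper bound is exponentially smaller than the slack $e^{\Lambda/m}$ forced by threshold counters. When $f$ spans six decades, for example, two threshold counters need a slack of 1000, while two weighted counters need less than 8.

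Section II gives the model and discusses earlier work. Section III treats threshold regulators, and Section IV develops the weighted regulator. Section V states the lower bound and its consequences. The bounds are evaluated in Section VI, and Section VII concludes. The longer proofs are in the appendices.

## II. Background on Regulation and Memory Bounds

### A. Stochastic Traffic Regulation

We use the packet model of [5]. Packet $j$ has length $L_j\in(0,L_{\max}]$ and starts to arrive at time $s_j\ge0$ on a link of capacity $C$, so that $s_{j+1}\ge s_j+L_j/C$. Only finitely many packets arrive in a bounded interval. Let $A(t;R)$ be the amount of traffic of a stream $R$ in $[0,t]$. For a fixed rate $\rho\in(0,C)$, the virtual workload is

$$
W(t;R)=\max_{0\le s\le t}\,[A(t;R)-A(s;R)-\rho(t-s)].
\tag{2}
$$

A packet of length $L$ raises the workload by $\delta_L=(1-\rho/C)L$. We write $\delta=\delta_{L_{\max}}$.

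The *overshoot duration* $O_\gamma(t;R)$ is the measure of $\{s\in[0,t]:W(s;R)\ge\gamma\}$, and the *overshoot ratio* is $o_\gamma(t;R)=O_\gamma(t;R)/t$. A positive workload has slope $C-\rho$ or $-\rho$. Hence $\{s:W(s;R)=\gamma\}$ has measure zero for each $\gamma>0$.

Throughout, $\delta\le T_1<T$, and $f:[T_1,\infty)\to(0,1]$ is continuous and non-increasing, with $\Lambda>0$. We put $f(\gamma)=f(T_1)$ for $\gamma<T_1$.

A *regulator* is a deterministic rule that turns an input $R_{\rm i}$ into an output $R_{\rm o}$ by choosing departure times $t_j\ge s_j$ with $t_{j+1}\ge t_j+L_j/C$. It is causal: the departures that start before $t$ are determined by the pairs $(s_j,L_j)$ with $s_j<t$.

*Definition 1.* A regulator is *sound* if, for every input,

$$
o_\gamma(t;R_{\rm o})\le f(\gamma),\qquad \forall t>0,\ \forall\gamma\in[T_1,T].
\tag{3}
$$

For $K\ge1$ and $D\ge0$, it is *$(K,D)$-transparent* if $t_j-s_j\le D$ for all $j$ whenever

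$$
o_\gamma(t;R_{\rm i})\le f(\gamma-\rho D)/K,\qquad\forall t>0,\ \forall\gamma\ge T_1.
\tag{4}
$$

Condition (3) is the constraint of [5, Eq. (42)], a sample-path form of the generalized stochastically bounded burstiness (gSBB) condition [4]. The basic case of transparency is $D=0$. The shift in (4) accounts for the fact that a delay of $D$ can lower the workload by $\rho D$.

### B. Measuring Memory

An input history is *idle* at time $t$ if all of its packets have left the regulator by $t$ and $W(t;R_{\rm o})=0$. Two histories that are idle at $t$ are *equivalent* if every continuation starting at or after $t$ receives the same departure times after both.

*Definition 2.* Let $N(t)$ be the maximum, over integers $s\le t$, of the number of equivalence classes of histories idle at $s$. A regulator *uses $m$ counters* if $N(t)=O(t^m)$.

Every implementation needs at least $\log_2N(t)$ bits to run until time $t$. Storing $m$ integers of size $O(t)$ gives $N(t)=O(t^m)$. The definition does not charge for the clock, the current workload, the packet buffer, or storage used only while the regulator is busy. Our lower bound holds even with all of these free.

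### C. Deterministic Streaming Lower Bounds

A *read-once branching program* of length $Q$ over a finite alphabet has layers of states $V_0,\dots,V_Q$, with $|V_0|=1$. For each $v\in V_k$, $k<Q$, and each letter $a$, there is a successor $va\in V_{k+1}$. All states are reachable, and the *width* is $\max_k|V_k|$.

Ajtai et al. [6] proved a lower bound for deterministic approximate counting by labeling each state with the extreme counts of the words that reach it. The closest earlier result is due to Wang [7], who combined such labels with a potential function. Wang showed that estimating all letter counts over a $k$-letter alphabet to within $Q/(3(k-1))$ requires width $\Omega(Q/k)^{k-1}$, and deduced tight space bounds for heavy hitters and quantiles.

A regulator does not have to estimate counts. It makes a one-sided decision with a multiplicative gap $K$, which may be large, about many more levels than it has counters. Theorem 3 handles this situation. Its proof uses the state labels of [6], [7] together with random perturbation, a standard device in online learning [8]. Karasev's topological central point theorem [9] is a statement of a similar kind for continuous maps, with the dimension of the target in place of the exponent of the width.

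## III. Analysis of Threshold Regulators

A *threshold regulator* with thresholds $T_1=\zeta_1<\dots<\zeta_m\le T$ is one for which two histories idle at $t$ are equivalent whenever they have the same values of $O_{\zeta_k}(t;R_{\rm o})$, $k=1,\dots,m$. The three algorithms of [5] have this form, with $m=M-1$.

*Proposition 1.* A sound, $(K,0)$-transparent threshold regulator with $m$ thresholds has $K\ge e^{\Lambda/m}$.

The proof is in Appendix A. Such a regulator cannot remember whether the workload stayed just above one threshold or just below the next. For some pair of adjacent thresholds, or for the last threshold and $T$, the permitted fractions of time differ by a factor of at least $e^{\Lambda/m}$.

## IV. Weighted $(\sigma^*,\rho)$ Regulator

### A. Weighted Overshoot Durations

Choose $T_1<T_2<\dots<T_{m+1}=T$ with $f(T_{k+1})=e^{-\Lambda/m}f(T_k)$. For the $k$th *band* $[T_k,T_{k+1}]$, define

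$$
g_k(w)=\begin{cases}0,&w<T_k,\\ 1/f(\min\{w,T_{k+1}\}),&w\ge T_k,\end{cases}
\qquad
Z_k(t)=\int_0^t g_k(W(s;R_{\rm o}))\,ds.
\tag{5}
$$

For $\gamma$ in the $k$th band, $\mathbf 1\{w\ge\gamma\}\le f(\gamma)g_k(w)$. The single constraint $Z_k(t)\le t$ therefore enforces (3) on the entire band.

The weight $1/f$, and the logarithmic loss that it causes, are familiar from the calibration of p-values [10]. For exponential $f$, the ratio $Z_k(t)/t$ is a multiple of a truncated empirical moment generating function (cf. [3]).

Fix $K>1+\Lambda/m$ and let $\varepsilon=1-(1+\Lambda/m)/K$. The regulator keeps registers $\hat Z_k$ that start at zero and grow at the same rate as $Z_k$. At each positive integer time, they are rounded up to a multiple of $\varepsilon$. Thus

$$
Z_k(t)\le\hat Z_k(t)\le Z_k(t)+\varepsilon t.
\tag{6}
$$

### B. Basic Implementation

Packet $j$ reaches the head of the buffer at time $\tilde s_j=\max\{s_j,\,t_{j-1}+L_{j-1}/C\}$, with $\tilde s_1=s_1$. Put $w=W(\tilde s_j;R_{\rm o})$ and $w^+=w+\delta_{L_j}$. Following Algorithm 2 of [5], we reserve in advance the overshoot that accrues while the workload drains.

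Suppose that $w^+>T_k$, that the packet leaves at once, and that nothing follows it. The workload then falls below $T_k$ at time $\tau_k$, by which time $Z_k$ has grown by $I_k$, where

$$
\tau_k=\tilde s_j+\frac{w+L_j-T_k}{\rho},\qquad
I_k=\frac{G_k(w^+)-G_k(w)}{C-\rho}+\frac{G_k(w^+)}{\rho},
\tag{7}
$$

and $G_k(w)=\int_0^w g_k$.

**Algorithm 1** (processing of packet $j$)

1. Compute $\tilde s_j$, $w$ and $w^+$.
2. Call band $k$ *blocking* if $w^+>T_k$ and $\hat Z_k(\tilde s_j)+I_k>\tau_k$.
3. If no band is blocking, set $\sigma^*(j)=\infty$. Otherwise set $\sigma^*(j)=T_k-\delta$ for the lowest blocking band $k$.
4. Set $t_j=\tilde s_j+[w-\sigma^*(j)]^+/\rho$.

The regulator takes $O(m)$ arithmetic operations and evaluations of the $G_k$ per packet and per clock tick.

### C. Implementation with a Delay Allowance

When $D>0$, we precede Algorithm 1 by a stage that forwards packet $j$ at time

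$$
s_j'=s_j+\min\{D,\;W(s_j;R_{\rm i})/\rho\}.
\tag{8}
$$

This stage stores the input workload and the release times of the packets that it holds.

*Theorem 1.* Let $m\ge1$, $K>1+\Lambda/m$ and $D\ge0$. The regulator given by (8) and Algorithm 1 is sound, is $(K,D)$-transparent, and uses $m$ counters. The delay guarantee requires (4) only for $\gamma\in[T_1+\rho D,\,T+\rho D]$.

The proof is in Appendix B.

## V. Lower Bound for Arbitrary Regulators

### A. Memory Bound

Define

$$
\Lambda_0=\ln\frac{\min\{f(T_1),1/2\}}{f(T)},\qquad
\underline K_m=\max\Big\{\frac{1+\Lambda_0}{m},\;1+\frac{\Lambda}{8m}\Big\}.
\tag{9}
$$

We always have $1+\Lambda_0\ge1+\Lambda-\ln2>\Lambda$. Moreover, $\Lambda_0=\Lambda$ when $f(T_1)\le1/2$.

*Theorem 2.* Let $m\ge1$, $1\le K<\underline K_m$ and $D\ge0$. Every sound, $(K,D)$-transparent regulator has $N(t)=\Omega(t^{m+1})$.

Theorems 1 and 2 give (1), as well as $K_1=1+\Lambda$ when $f(T_1)\le1/2$. The implied constant in Theorem 2 depends on the parameters, but not on the regulator.

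*Remark.* The proof uses packets of a single length $L\le L_{\max}$. Any $L$ for which $K\max_{\gamma\in[T_1,T]}f(\gamma)/f(\gamma+\delta_L)<\underline K_m$ will do. This is the only reason that short packets are needed in Theorem 2.

### B. A Helly-Type Theorem

We extend a function $\ell$ on an alphabet to words by summing over their letters. We extend it to probability vectors $\pi$ on the alphabet by taking expectations.

*Theorem 3.* For all integers $q,d\ge1$ and all $\eta\in(0,1]$, there are $c^*>0$ and $Q_0$ with the following property. Let $\ell_1,\dots,\ell_q$ map a finite alphabet to $[-1,1]$. Suppose that for each set $S$ of at most $d$ indices, some probability vector $\pi_S$ satisfies $\ell_i(\pi_S)\ge0$ for all $i\in S$. Then, in every read-once branching program of length $Q\ge Q_0$ and width at most $c^*Q^d$, there are words $x_1,\dots,x_q$ of length $Q$ that reach the same state and satisfy

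$$
\ell_i(x_i)\ge-\eta Q,\qquad i=1,\dots,q.
$$

In other words, if any $d$ of the conditions can hold together, a program with fewer than $d$ counters has a state in which it can rule out none of them, up to the error $\eta$.

The exponent $d$ is best possible. Take $d+1$ letters and $\ell_i(a)=\mathbf 1\{a=i\}-1/d$. Exact counting has width at most $(Q+1)^d$, and in each final state some letter has count at most $Q/(d+1)$.

Theorem 3 is proved in Appendix C. Appendix D applies it with $d=m+1$ to prove Theorem 2. There, one condition says that the traffic is light overall, and each of the others says that it is heavy at a particular level.

### C. Consequences

*Corollary 1.* For $K>1$, let $m^*$ be the least $m\ge1$ such that some sound, $(K,0)$-transparent regulator uses $m$ counters. Then

$$
\max\Big\{\frac\Lambda K,\;\frac{\Lambda}{8(K-1)}\Big\}\le m^*\le\Big\lfloor\frac{\Lambda}{K-1}\Big\rfloor+1.
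$$

No finite number of counters suffices for $K=1$. If $f(\gamma)\to0$ and (3) is required for all $\gamma\ge T_1$, no finite number suffices for any $K$ and $D$.

*Proof.* The inequalities follow from Theorems 1 and 2. For each $m$, we have $\underline K_m>1$. If $f(\gamma)\to0$, we also have $\underline K_m\to\infty$ as $T\to\infty$, while (4) does not depend on $T$. ∎

The truncation of the gSBB bound at a finite $T$ in [5] is therefore necessary for a transparent regulator with finitely many counters.

The next result expresses the cost of limited memory as a delay imposed on traffic that already obeys $f$.

*Corollary 2.* Let $f(\gamma)=pe^{-\theta(\gamma-T_1)}$ for $\gamma\ge T_1$, where $0<p\le1$ and $\theta>0$. Let $D_m$ be the infimum of those $D$ for which some sound regulator with $m$ counters imposes delay at most $D$ on every input satisfying $o_\gamma(t;R_{\rm i})\le f(\gamma)$ for all $t>0$ and $\gamma\ge T_1$. Then

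$$
\frac{\ln\underline K_m}{\theta\rho}\le D_m\le\frac1{\theta\rho}\ln\Big(1+\frac{\theta(T-T_1)}{m}\Big).
\tag{10}
$$

The two sides differ by a factor of at most 8. They coincide when $m=1$ and $p\le1/2$.

*Proof.* Put $K=e^{\theta\rho D}$. Then $f(\gamma-\rho D)/K\le f(\gamma)$ for $\gamma\ge T_1$, with equality for $\gamma\ge T_1+\rho D$. By the inequality, a regulator as described is $(K,D)$-transparent, so Theorem 2 gives the lower bound. By the equality, Theorem 1 gives the upper bound. Finally, $\ln(1+x)\le8\ln(1+x/8)$ for $x\ge0$. ∎

## VI. Numerical Results

Table I evaluates the bounds for $f(T_1)=1/2$ and $f(T)=5\times10^{-7}$, so that $\Lambda\approx13.82$. The entries do not depend on the shape of $f$ between these points.

**Table I.** Slack $K$ with $m$ counters.

| $m$ | Threshold regulators need (Prop. 1) | Algorithm 1 approaches (Thm. 1) | All regulators need (Thm. 2) |
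|---|---|---|---|
| 1 | $10^6$ | 14.82 | 14.82 |
| 2 | 1000 | 7.91 | 7.41 |
| 4 | 31.62 | 4.45 | 3.70 |
| 8 | 5.62 | 2.73 | 1.85 |
| 16 | 2.37 | 1.86 | 1.11 |
| 64 | 1.24 | 1.22 | 1.03 |

Weighting helps most when $m<\Lambda$. For larger $m$, all three columns are $1+\Theta(\Lambda/m)$, so every design needs many counters to fit $f$ closely. If $f$ is exponential, (10) gives $\theta\rho D_1\approx2.70$ and $2.00\le\theta\rho D_2\le2.07$.

## VII. Conclusion

For deterministic regulators with sample-path guarantees, the number of counters needed to enforce a stochastic burstiness bound with slack $K>1$ is of order $1+\Lambda/(K-1)$. Replacing the threshold counters of the $(\sigma^*,\rho)$ regulator by weighted counters attains this order. With a single counter and $f(T_1)\le1/2$, it attains the optimal constant as well.

We have not determined $K_m$ exactly for $m\ge2$. Our lower bound is asymptotic in $t$, with a small implied constant, and it concerns worst-case inputs. It does not cover regulators whose soundness or transparency is required only with high probability.

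## Appendix A: Proof of Proposition 1

We first construct the test traffic used here and in Appendix D. Fix $L\in(0,L_{\max}]$, $D\ge0$ and an integer $B$. Put $P=\lfloor\rho(B-D)/L\rfloor$, and assume that $B$ is large enough that $(P-1)\delta_L\ge T+\rho D$. A *block of height* $y\in(0,T+\rho D]$ consists of $P$ packets of length $L$ that start at times

$$
s_l=\max\Big\{\frac{(l-1)L}{C},\;\frac{(l-1)L-y}{\rho}\Big\},\qquad l=1,\dots,P.
$$

The constant

$$
B_0=D+\frac L\rho+(T+\rho D)\Big(\frac1\rho+\frac1{C-\rho}\Big)
$$

does not depend on $B$.

*Lemma A.1.* A block of height $y$ has the following properties.

1. Its workload never exceeds $y+\delta_L$.
2. For $0<\zeta\le y$, its workload is at least $\zeta$ exactly on $[\zeta/(C-\rho),\,(PL-\zeta)/\rho]$. This interval lies in $[0,B-D]$ and has length at least $B-B_0$.
3. We have $s_l+D<B$ for all $l$. If each packet is delayed by at most $D$, the delayed stream has ended and has zero workload at time $B$.

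*Proof.* Since $s_l\le(l-1)L/\rho$, the virtual queue is busy on $[0,PL/\rho]$. The workload at $s_l$ is therefore

$$
(l-1)L-\rho s_l=\min\{(l-1)\delta_L,\,y\},
$$

which gives 1).

Packets arrive back to back until the workload has passed $y$. Every later packet starts at workload $y$, and after the last packet the workload is $[PL-\rho t]^+$. Together with $B-D-L/\rho<PL/\rho\le B-D$, this gives 2).

Finally, $s_l+D\le(l-1)L/\rho+D<B$. By induction on $l$, the virtual queue of the delayed stream finishes packet $l$ by time $lL/\rho+D\le B$. This gives 3). ∎

We form streams by placing at most one block in each *slot* $[(n-1)B,nB]$, $n\ge1$. By 3), the workloads of different blocks do not interact.

*Proof of Proposition 1.* Suppose that $K<e^{\Lambda/m}$. Set $D=0$ and $\zeta_{m+1}=T$. For some $k$, we have $f(\zeta_k)/f(\zeta_{k+1})>K$. By continuity, we can choose $\zeta_k<y<y'<\zeta_{k+1}$, a length $L$, and a number $\phi$ such that

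$$
y'+\delta_L<\zeta_{k+1},\qquad f(y')<\phi<f(y+\delta_L)/K.
$$

Take $B$ so large that $\phi(1-B_0/B)>f(y')$. Call blocks of height $y$ *low* and blocks of height $y'$ *high*. By Lemma A.1, the two kinds contribute equally to every $O_{\zeta_i}$.

Fix an integer $n_0\ge K/f(T)$. Call slot $n$ *occupied* if $n>n_0$ and $\lfloor\phi n\rfloor>\lfloor\phi(n-1)\rfloor$. The occupied fraction of $[0,t]$ is at most $\phi$ and tends to $\phi$.

Consider a stream with low blocks in the first $r-1$ occupied slots, a block of either kind in the $r$th, and no other traffic. Its overshoot ratio is at most $\phi$ for $\gamma\le y+\delta_L$, at most $1/n_0$ for $y+\delta_L<\gamma\le T$, and zero for $\gamma>T$. It therefore satisfies (4) and is not delayed.

We claim that high blocks in the first $r$ occupied slots are not delayed either. Assume this for $r-1$. At the start of the $r$th occupied slot, the all-high and all-low histories are idle and have the same values of $O_{\zeta_i}$. They are therefore equivalent. A high block is not delayed after the all-low history, so it is not delayed after the all-high history.

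For large $r$, the all-high output has overshoot ratio greater than $f(y')$ at level $y'$. This contradicts soundness. ∎

## Appendix B: Proof of Theorem 1

*Lemma B.1.* For every input, Algorithm 1 keeps $Z_k(t)\le t$ for all $k$ and $t$.

*Proof.* Let $W_j$ be the workload of the stream formed by the first $j$ output packets. We show by induction on $j$ that

$$
\int_0^t g_k(W_j(s))\,ds\le t,\qquad\forall t\ge0,\ \forall k.
\tag{B.1}
$$

This suffices, because only finitely many packets depart by any given time. The case $j=0$ is trivial.

Let $\hat W$ be the workload that results if packet $j$ leaves at $\tilde s_j$ and nothing follows. It agrees with $W_{j-1}$ up to $\tilde s_j$. We first show that $\hat W$ satisfies (B.1) for each non-blocking band $k$.

If $w^+\le T_k$, then $g_k(\hat W)=0$ almost everywhere after $\tilde s_j$, and the claim follows from the induction hypothesis. Otherwise, $\{t\ge\tilde s_j:\hat W(t)\ge T_k\}$ is an interval ending at $\tau_k$. We have $g_k(\hat W)\ge1$ on this interval and $g_k(\hat W)=0$ on the rest of $[\tilde s_j,\infty)$. Hence $\int_0^tg_k(\hat W)-t$ attains its maximum over $t\ge\tilde s_j$ at $\tilde s_j$ or at $\tau_k$. It is non-positive at $\tilde s_j$ by induction. It is non-positive at $\tau_k$ by (6), since the band is not blocking.

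If no band is blocking, then $W_j=\hat W$ and we are done. Otherwise, let $k^*$ be the lowest blocking band. The packet is held until the workload falls to $T_{k^*}-\delta\ge0$, so the virtual queue loses no service during the wait. Thus $W_j\le\hat W$. Since $g_k$ is non-decreasing, (B.1) follows for $k<k^*$.

For $k\ge k^*$, we have $W_j=W_{j-1}$ up to $t_j$ and $W_j\le T_k$ afterwards. The integral does not grow after $t_j$, so (B.1) again holds. ∎

*Lemma B.2.* If the input $R$ of Algorithm 1 satisfies $o_\gamma(t;R)\le f(\gamma)/K$ for all $t>0$ and $\gamma\in[T_1,T]$, then no packet is delayed.

*Proof.* For $0<z\le1/f(T_k)$, the set $\{w:g_k(w)\ge z\}$ is $[T_k,\infty)$. For $1/f(T_k)<z\le1/f(T_{k+1})$, it is $[\gamma,\infty)$ for a point $\gamma$ of the $k$th band with $f(\gamma)=1/z$. For larger $z$, it is empty. Integrating over $z$ gives

$$
\int_0^tg_k(W(s;R))\,ds\le\frac tK\Big(1+\int_{1/f(T_k)}^{1/f(T_{k+1})}\frac{dz}{z}\Big)=\frac tK\Big(1+\frac\Lambda m\Big)=(1-\varepsilon)t.
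$$

Suppose that the first $j-1$ packets were not delayed. Then packet $j$ reaches the head of the buffer on arrival. The function $\hat W$ is the workload of the first $j$ input packets, so $\hat W\le W(\cdot\,;R)$. For any band with $w^+>T_k$, (6) now gives

$$
\hat Z_k(\tilde s_j)+I_k\le\varepsilon\tilde s_j+\int_0^{\tau_k}g_k(\hat W(s))\,ds\le\varepsilon\tau_k+(1-\varepsilon)\tau_k=\tau_k.
$$

Hence no band is blocking. ∎

*Lemma B.3.* The times (8) define a packet stream $R_1$ with

$$
W(t;R_1)\le\max\{\delta,\;W(t-D;R_{\rm i})-\rho D\},
$$

where $A$ and $W$ are taken to be zero at negative times.

*Proof.* The virtual queue of $R_{\rm i}$ starts serving packet $j$ at $v_j=s_j+W(s_j;R_{\rm i})/\rho$. These times satisfy $v_1=s_1$ and $v_j=\max\{s_j,\,v_{j-1}+L_{j-1}/\rho\}$. Both $s_j+D$ and $v_j$ increase by at least $L_j/C$ from $j$ to $j+1$. So does their minimum $s'_j$, and $R_1$ is a packet stream.

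Since $s_j\le s'_j\le v_j$, replacing $s_j$ by $s'_j$ in the recursion does not change $v_j$. The virtual queues of $R_{\rm i}$ and $R_1$ therefore have the same cumulative service $U(t)$.

Let $R_v$ be the stream with start times $v_j$. Then

$$
W(t;R_1)=A(t;R_1)-U(t)=\max\{A(t;R_v),\,A(t-D;R_{\rm i})\}-U(t).
$$

Each packet of $R_v$ starts when all earlier packets have been served, so $A(t;R_v)-U(t)\le\delta$. If $A(t-D;R_{\rm i})>U(t)$, the queue is busy throughout $[t-D,t]$. In that case $A(t-D;R_{\rm i})-U(t)=W(t-D;R_{\rm i})-\rho D$. ∎

*Proof of Theorem 1.* Soundness follows from Lemma B.1 and the inequality after (5). Since $T_1\ge\delta$, Lemma B.3 and (4) give, for $\gamma\in[T_1,T]$,

$$
o_\gamma(t;R_1)\le o_{\gamma+\rho D}(t;R_{\rm i})\le f(\gamma)/K.
$$

By Lemma B.2, Algorithm 1 then adds no delay to that of (8), which is at most $D$.

At an idle time $t$, we have $A(t;R_{\rm o})=A(t;R_{\rm i})$, so (2) gives $W(t;R_{\rm i})\le W(t;R_{\rm o})=0$. If $t$ is an integer, future behavior thus depends only on $t$ and the $m$ registers. Each register is a multiple of $\varepsilon$ in $[0,(1+\varepsilon)t]$. Hence $N(t)=O(t^m)$. ∎

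## Appendix C: Proof of Theorem 3

Set

$$
\beta=\eta/5,\qquad H=\beta^{-1}\ln(q/\beta),\qquad c^*=\beta\,2^{-q}\Big(\frac{\beta}{2H}\Big)^d,\qquad Q_0=1+\beta^{-2}\ln q.
$$

For a state $v$, let $e_i(v)$ be the maximum of $\ell_i(x)$ over the words $x$ that reach $v$. Then

$$
e_i(va)\ge e_i(v)+\ell_i(a).
\tag{C.1}
$$

It suffices to find a final state with $e_i\ge-\eta Q$ for all $i$.

For $\xi\in[0,\beta Q]^q$, put $z_i(v)=e_i(v)+\xi_i$. Call a layer *crowded* if, for one of its states $v$, some $d+1$ of the numbers $z_i(v)$ lie in an interval of length $H$.

*Lemma C.1.* For some $\xi$, at most $\beta Q$ of the layers $V_0,\dots,V_{Q-1}$ are crowded.

*Proof.* Choose $\xi$ uniformly at random. Fix a state and a set of $d+1$ indices, and condition on the coordinate of $\xi$ for one of these indices. The other $d$ values $z_i(v)$ all fall within $H$ of the first with probability at most $(2H/(\beta Q))^d$. A given layer is therefore crowded with probability at most

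$$
c^*Q^d\cdot2^q\cdot\big(2H/(\beta Q)\big)^d=\beta.
$$

The expected number of crowded layers is thus at most $\beta Q$. ∎

*Proof of Theorem 3.* Fix $\xi$ as in Lemma C.1, and define

$$
\Phi(v)=-\frac1\beta\ln\sum_ie^{-\beta z_i(v)},\qquad
p_i(v)=\frac{e^{-\beta z_i(v)}}{\sum_je^{-\beta z_j(v)}}.
$$

We have $\Phi(v)\le\min_iz_i(v)$ at every state, and $\Phi\ge-\beta^{-1}\ln q$ at the initial state. By (C.1),

$$
\Phi(va)-\Phi(v)\ge-\frac1\beta\ln\sum_ip_i(v)e^{-\beta\ell_i(a)}
\ge\max\Big\{-1,\ \sum_ip_i(v)\ell_i(a)-\beta\Big\}.
\tag{C.2}
$$

The last step uses $|\ell_i|\le1$, the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$, and $\ln(1+y)\le y$.

Let $v$ lie in a layer that is not crowded. The set $S$ of indices with $z_i(v)\le\min_jz_j(v)+H$ has at most $d$ elements. The remaining indices have total weight $\sum_{i\notin S}p_i(v)\le qe^{-\beta H}=\beta$. Hence $\sum_ip_i(v)\ell_i(\pi_S)\ge-\beta$. Averaging (C.2) over $\pi_S$ shows that some letter $a$ has $\Phi(va)-\Phi(v)\ge-2\beta$.

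Starting from the initial state, follow such a letter in each layer that is not crowded, and any letter in a crowded layer. The final state $v$ satisfies

$$
\Phi(v)\ge-\beta^{-1}\ln q-2\beta Q-\beta Q\ge-4\beta Q.
$$

Therefore $e_i(v)\ge\Phi(v)-\xi_i\ge-5\beta Q=-\eta Q$ for every $i$. ∎

## Appendix D: Proof of Theorem 2

### A. Light and Heavy Words

Let $0<u_1<\dots<u_n\le1$. We use the alphabet $\{0,1,\dots,n\}$, in which $0$ will stand for an empty slot and $1$ for the highest block. Put $F_i(a)=\mathbf 1\{1\le a\le i\}$.

A word $x$ is *$K'$-light* if $F_i(x')\le u_i|x'|/K'$ for every prefix $x'$ and every $i$. It is *$\eta$-heavy* if $F_i(x)\ge(1+\eta)u_i|x|$ for some $i$.

The next lemma combines Theorem 3 with the exponential weights method [11].

*Lemma D.1.* Let $c_1,\dots,c_n$ be non-negative functions on the alphabet such that $c_j(0)=0$ and $F_i(x)\le u_i\max_jc_j(x)$ for all $i$ and all words $x$. Let $\omega$ be a probability vector on $\{1,\dots,n\}$, and let $\Gamma>1$ and $\kappa>0$. Suppose that for every probability vector $\nu$ on $\{1,\dots,n\}$ there is an $r\in[0,1]^n$ such that:

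- (a) $\sum_i\omega_ir_i/u_i\ge\Gamma$;
- (b) for each $S\subseteq\{1,\dots,n\}$ with $|S|\le m$, some probability vector $\pi$ on the alphabet satisfies $F_i(\pi)\ge r_i$ for $i\in S$ and $\sum_j\nu_jc_j(\pi)\le\kappa$.

Then for every $K'\in(0,1/\kappa)$ there are $\eta,c^*>0$ and an integer $J^*$ with the following property. For all large $Q$, every program of length $J^*Q$ and width at most $c^*Q^{m+1}$ has a final state that is reached by both a $K'$-light word and an $\eta$-heavy word.

*Proof.* Let $\bar c=\max_{j,a}c_j(a)$. Choose the following constants in order:

- $\beta\in(0,1)$ with $\kappa+2\beta\le1/K'$ and $\Gamma-\beta>1$;
- $\lambda>0$ with $\lambda\bar c\le1$ and $\lambda\bar c^2\le\beta$;
- an integer $J_0\ge K'(\bar c+\lambda^{-1}\ln n)$;
- an integer $J$ so large that $\eta:=J(\Gamma-\beta)/(J_0+J)-1>0$.

Put $J^*=J_0+J$. We build words $x_0,\dots,x_n$ that reach a common state. Each begins with $J_0Q$ zeros, which are followed by $J$ phases of length $Q$.

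At the start of a phase, choose the probability vector $\nu$ with $\nu_j$ proportional to $\exp(\lambda c_j(x_0)/Q)$, where $x_0$ is the word built so far. Take the corresponding $r$, and define

$$
\ell_0(a)=\frac{\kappa-\sum_j\nu_jc_j(a)}{\kappa+\bar c},\qquad
\ell_i(a)=F_i(a)-r_i\quad(1\le i\le n).
$$

These functions take values in $[-1,1]$. Any set of at most $m+1$ of them is non-negative at a common probability vector. If the set contains $\ell_0$, this is (b). If it does not, take the point mass on letter 1.

Apply Theorem 3 to the program of length $Q$ that starts at the current common state. Use $q=n+1$, $d=m+1$, and accuracy $\beta\min\{u_1,1/(\kappa+\bar c)\}$. The constants $c^*$ and $Q_0$ are then the same in all phases. We obtain words $y_0,\dots,y_n$ that lead to a common state and, by (a), satisfy

$$
\sum_j\nu_jc_j(y_0)\le(\kappa+\beta)Q,\qquad
\sum_i\frac{\omega_iF_i(y_i)}{u_i}\ge(\Gamma-\beta)Q.
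\tag{D.1}
$$

Append $y_i$ to $x_i$ for each $i$.

Summing the second inequality of (D.1) over the $J$ phases gives $\sum_i\omega_iF_i(x_i)/u_i\ge(1+\eta)J^*Q$. Hence one of $x_1,\dots,x_n$ is $\eta$-heavy.

It remains to show that $x_0$ is $K'$-light. The sum $\sum_j\exp(\lambda c_j(x_0)/Q)$ equals $n$ before the first phase. By (D.1), each phase multiplies it by

$$
\sum_j\nu_je^{\lambda c_j(y_0)/Q}\le1+\lambda(\kappa+\beta)+\lambda^2\bar c^2\le e^{\lambda/K'}.
$$

After $k$ phases, therefore, $\max_jc_j(x_0)\le Q(k/K'+\lambda^{-1}\ln n)$. A prefix $x'$ that ends in phase $k+1$ has $|x'|\ge(J_0+k)Q$. By the choice of $J_0$,

$$
\max_jc_j(x')\le Q\big(k/K'+\lambda^{-1}\ln n+\bar c\big)\le|x'|/K'.
$$

Prefixes that end before the first phase contain only zeros. Thus $x_0$ is $K'$-light. ∎

*Lemma D.2.* If $1<K'<\underline K_m$, the conclusion of Lemma D.1 holds for some $u_1<\dots<u_n$ in $[f(T),f(T_1)]$.

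*Proof.* We verify the hypotheses of Lemma D.1 in two cases. Both use the inequality $h[2-h]^+\le1$ for $h\ge0$.

**Case 1:** $K'<(1+\Lambda_0)/m$.

Here $\Lambda_0>0$. Put $\alpha=e^{\Lambda_0/(n-1)}$ and $u_i=f(T)\alpha^{i-1}$, so that $u_n=\min\{f(T_1),1/2\}$. With $u_0=0$, let $\Delta_i=u_i-u_{i-1}$. Then

$$
\mu:=\sum_{i=1}^n\frac{\Delta_i}{u_i}=1+(n-1)(1-\alpha^{-1})\to1+\Lambda_0\quad\text{as }n\to\infty.
$$

Fix $n$ and $\vartheta\in(0,1)$ with $K'<\vartheta\mu/m$. Define

$$
c_j(a)=\mathbf 1\{a=j\}/\Delta_j,\qquad \omega_i=\Delta_i/(\mu u_i).
$$

Then $F_i(x)=\sum_{j\le i}\Delta_jc_j(x)\le u_i\max_jc_j(x)$.

Given $\nu$, put $h_i=\vartheta\nu_i/\omega_i$ and $r_i=u_i[2-h_i]^+$. Since $u_i\le1/2$, we have $r_i\le1$. Condition (a) holds with $\Gamma=2-\vartheta$, because

$$
\sum_i\omega_ir_i/u_i\ge\sum_i\omega_i(2-h_i)=2-\vartheta.
$$

Given $S$, define $\pi$ by $F_i(\pi)=\max\{r_j:j\in S,\ j\le i\}$, where an empty maximum is zero. The remaining mass goes to letter 0. Then $\pi_j\le r_j$ for $j\in S$, and $\pi_j=0$ for all other $j\ge1$. Therefore

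$$
\sum_j\nu_jc_j(\pi)\le\sum_{j\in S}\frac{\nu_jr_j}{\Delta_j}
=\frac1{\vartheta\mu}\sum_{j\in S}h_j[2-h_j]^+\le\frac m{\vartheta\mu}.
$$

Thus (b) holds with $\kappa=m/(\vartheta\mu)<1/K'$.

**Case 2:** $(1+\Lambda_0)/m\le K'<1+\Lambda/(8m)$.

Since $1+\Lambda_0>\Lambda$, this case forces $\Lambda/m<8/7$. Put $n=2m$, $\alpha=e^{\Lambda/n}$ and $u_i=f(T)\alpha^{i-1}$. Then $1<\alpha<9$ and $\alpha u_n=f(T_1)\le1$.

The function $(e^y-1)/(e^y+3)$ vanishes at $y=0$. Its derivative $4e^y/(e^y+3)^2$ is at least $1/4$ when $1\le e^y\le9$. Hence

$$
\frac{2(\alpha+1)}{\alpha+3}=1+\frac{\alpha-1}{\alpha+3}\ge1+\frac{\ln\alpha}{4}=1+\frac\Lambda{8m}>K'.
$$

We can therefore choose $\vartheta<1$, slightly larger than $2/(\alpha+1)$, such that

$$
\Gamma:=\vartheta(\alpha+1)/2>1,\qquad \kappa:=\vartheta(\alpha+3)/4<1/K'.
$$

Let $c_j=F_j/u_j$ and $\omega_i=1/n$. Given $\nu$, put

$$
h_i=n\nu_i,\qquad r_i=\vartheta u_i\Big(1+\frac{\alpha-1}{2}[2-h_i]^+\Big)\in[\vartheta u_i,\ \vartheta\alpha u_i].
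$$

The average of $[2-h_i]^+$ is at least 1, which gives (a).

Given $S$, set $F_i(\pi)=r_i$ for $i\in S$ and $F_i(\pi)=\vartheta u_i$ otherwise. This sequence is non-decreasing and at most 1, so it defines a probability vector $\pi$. Moreover,

$$
\sum_j\nu_jc_j(\pi)=\vartheta\Big(1+\frac{\alpha-1}{2n}\sum_{j\in S}h_j[2-h_j]^+\Big)
\le\vartheta\Big(1+\frac{\alpha-1}{4}\Big)=\kappa.
$$

This gives (b). ∎

### B. From Words to Traffic Streams

*Proof of Theorem 2.* Choose $K'\in(K,\underline K_m)$, and take $u_i$, $\eta$, $c^*$ and $J^*$ from Lemma D.2. By continuity, there are levels $\gamma_1>\dots>\gamma_n$ in $[T_1,T]$ with $f(\gamma_i)=u_i$. Choose $L$ small enough, and then $B$ large enough, that

$$
f(\gamma_i+\delta_L)\ge Ku_i/K'\quad\text{for all }i,\qquad(1-B_0/B)(1+\eta)>1.
\tag{D.2}
$$

To a word $x$ we associate a stream $R(x)$. Its $k$th slot is empty if the $k$th letter is 0, and holds a block of height $\gamma_a+\rho D$ if that letter is $a\ge1$. Call $x$ *late* if the regulator delays some packet of $R(x)$ by more than $D$.

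*Light words are not late.* Let $x$ be $K'$-light and let $\gamma\ge T_1$. If $\gamma>\gamma_1+\rho D+\delta_L$, the overshoot ratio at $\gamma$ is zero. Otherwise, let $i$ be the largest index with $\gamma\le\gamma_i+\rho D+\delta_L$.

By Lemma A.1, the workload reaches $\gamma$ only in slots whose letter lies in $\{1,\dots,i\}$. These slots cover at most $u_it/K'$ of $[0,t]$. This holds at slot boundaries because $x$ is light, and between them by linearity. By (D.2),

$$
o_\gamma(t;R(x))\le u_i/K'\le f(\gamma_i+\delta_L)/K\le f(\gamma-\rho D)/K.
$$

So $R(x)$ satisfies (4), and transparency shows that $x$ is not late.

*Heavy words are late.* Suppose that a non-empty word $x$ is not late and has $F_i(x)\ge(1+\eta)u_i|x|$. Since $A(t+D;R_{\rm o})\ge A(t;R(x))$ and $A(s;R_{\rm o})\le A(s;R(x))$, (2) gives

$$
W(t+D;R_{\rm o})\ge W(t;R(x))-\rho D.
$$

Apply part 2) of Lemma A.1 with $\zeta=\gamma_i+\rho D$. In each slot whose letter lies in $\{1,\dots,i\}$, the output workload is at least $\gamma_i$ for a duration of at least $B-B_0$. Thus

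$$
o_{\gamma_i}(|x|B;R_{\rm o})\ge(1-B_0/B)(1+\eta)u_i>f(\gamma_i),
$$

contrary to soundness.

*The branching program.* Assign to every late word of length $k$ a single state $\bot$ in layer $k$. By causality and part 3) of Lemma A.1, every extension of a late word is late. If a word $x$ of length $k$ is not late, the same part of the lemma shows that $R(x)$ is idle at time $kB$. Assign to $x$ the equivalence class of this history.

Suppose that two equivalent histories are extended by the same slot. The new packets receive the same departure times. The extensions are therefore both late, or both idle and again equivalent. Hence the assignment defines a branching program, and its layers up to $k$ have at most $N(kB)+1$ states each.

Light words avoid $\bot$ and heavy words reach it, so no final state is reached by words of both kinds. For large $t$, apply Lemma D.2 with $Q=\lfloor t/(J^*B)\rfloor$. It gives

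$$
N(t)+1>c^*\Big\lfloor\frac{t}{J^*B}\Big\rfloor^{m+1}.
$$

This proves the theorem. ∎
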